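# Limits on the Accuracy of k-DNF Reference Classes, Even with Nearly Monotone Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A reference class for a query point is a large subpopulation that contains the point and has small average loss. Juba and Li (2020) approximate the best $k$-DNF reference class within a factor of $\tilde O(r\log\log n)$ when it has $r$ terms, and within $\tilde O(n^{k/2})$ in general. They ask whether these factors are near optimal, given that an algorithm need not output a $k$-DNF. We prove lower bounds for algorithms that may output any polynomial-size circuit with limited use of negation. This includes all monotone circuits, DNFs much wider than $k$, and ensembles of shallow trees. For these algorithms, $r^{1-\epsilon}$ is unattainable under a planted clique hypothesis, so the small-formula guarantee has the optimal exponent. In general, $n^{k/4-\epsilon}$ is unattainable under the Dense versus Random conjecture, and every subpolynomial factor is unattainable under Gap-ETH.

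## Introduction

To make a prediction about an unusual patient, we might look for a group of earlier patients who resemble this one and for whom prediction is easy. The group must be large enough to supply data, and we would like to be able to say why someone belongs to it. Juba and Li (2020) study groups described by $k$-DNF formulas over $n$ Boolean attributes. Their algorithms nearly match the size of the best group, but may inflate its loss by a polynomial factor.

Is this inflation necessary? Both they and Hainline et al. (2019) leave the question open. The obstacle is that the task is *improper*: the benchmark is a $k$-DNF, but the answer is a circuit. Hardness of a covering problem says that a good $k$-DNF is difficult to find. It does not exclude a $2k$-DNF, a random forest, or a deep monotone network that does as well.

**Our contribution** We exclude all of these by proving a circuit lower bound inside the reduction. For a parameter $\tau$, the algorithm may use either of two classes of polynomial-size circuits. The first allows $\log_2\tau$ NOT gates anywhere in the circuit. The second allows every attribute to be negated, provided each acceptance relies on at most $\tau$ negated attributes. Depth, the number of attributes read, and the polynomial bounding the sample size are unrestricted. No polynomial-time algorithm of this kind achieves the following ratios.

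| Assumption | Benchmark | Unattainable ratio |
|---|---|---|
| Planted clique | $r$-term $k$-DNF | $r^{1-\epsilon}/\tau$ |
| Dense versus Random | $k$-DNF | $(n^{1/4-\epsilon}/\tau)^k$ |
| ETH | $k$-DNF | $\tau^k$, for $\tau=n^{1/(\log\log n)^c}$ |
| Gap-ETH | $k$-DNF | any $n^{o(1)}$, for $\tau=n^{o(1)}$ |

The first row matches the small-formula algorithm up to a factor of $r^\epsilon$. The last two rest on worst-case assumptions.

We do not settle the question for unrestricted circuits. Every circuit can be rewritten with $\lceil\log_2(n+1)\rceil$ NOT gates at polynomial cost (Markov 1958; Fischer 1975). Our second bound remains polynomial up to $(1/4-2\epsilon)\log_2 n$ of them.

**Relationship to other work** The closest result is that of Chlamtáč, Makarychev, and Vakilian (2023). For red-blue set cover with $N$ sets, they give an $\tilde O(N^{1/3})$-approximation. They also deduce $N^{1/4-\epsilon}$ hardness from the conjecture of Chlamtáč, Dinitz, and Makarychev (2017). This hardness concerns algorithms that output a disjunction. We start from the same kind of hypergraph problem.

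For richer outputs, Feldman et al. (2012) prove hardness within every constant factor when the hypothesis is a halfspace. Ghoshal and Saket (2021) treat functions of constantly many halfspaces. Those classes are incomparable with ours. Daniely and Shalev-Shwartz (2016) allow arbitrary hypotheses but address near-exact learning. We know of no published polynomial-factor bound for monotone circuits or for wide DNFs as hypotheses.

Our circuit bound uses the approximation method of Razborov (1985) in its robust sunflower form (Rossman 2014; Cavalar, Kumar, and Rossman 2022). Sheshadri (2026) develops this method for inputs with bounded independence. Our inputs need not be even pairwise independent, and the main new step, Lemma 6, substitutes vertex expansion for independence. Counting changes of NOT gates along a chain goes back to Markov (1958) and Amano and Maruoka (2005); we follow the formulation in Sheshadri (2026). Negation width, and its removal by a random restriction, are due to Jukna and Lingas (2019).

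## Preliminaries

Throughout, $k$ is a constant. Algorithms may be randomized, and all hardness assumptions refer to randomized algorithms. Parameters such as $\tau$ and $\alpha$ are efficiently computable.

It suffices to prove hardness for the following special case of Definition 3 of Juba and Li.

**Definition 1** *In* reference class search *we are given $\mu,\epsilon_0>0$, samples $(x,w)\in\{0,1\}^n\times\{0,1\}$, and a query $x^*$ of positive probability. Some $k$-DNF $h^*$ satisfies $h^*(x^*)=1$, $\Pr[h^*(x)=1]\ge\mu$, and $\mathbb E[w\mid h^*(x)=1]\le\epsilon_0$. An* $\alpha$-approximation algorithm *runs in time $\mathrm{poly}(n,1/\mu,1/\epsilon_0)$ and, with probability at least $9/10$, returns a circuit $h$ with*
$$h(x^*)=1,\qquad \Pr[h(x)=1]\ge\mu/2,\qquad \mathbb E[w\mid h(x)=1]\le\alpha\epsilon_0 .$$

We identify a Boolean vector with its set of ones. Circuits have fan-in two and may use constants.

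**Definition 2** *The class $\mathcal N_\tau$ consists of circuits with at most $\log_2\tau$ NOT gates. The class $\mathcal W_\tau$ consists of circuits $h(x)=C(x,[n]\setminus x)$, with $C$ monotone, such that every accepted $x$ has a set $Z\subseteq[n]\setminus x$ with $|Z|\le\tau$ and $C(x,Z)=1$. An algorithm is* $\tau$-limited *if all its outputs lie in $\mathcal N_\tau$, or all lie in $\mathcal W_\tau$.*

The class $\mathcal W_\tau$ contains DNFs of width $\tau$ and decision trees of depth $\tau$. In particular, the algorithms of Juba and Li are $k$-limited. It also contains weighted votes of trees whose depths sum to at most $\tau$. To see this, shift each tree's leaf values to be nonnegative and use the monotone threshold circuits of Beimel and Weinreb (2006). By Fischer's construction, $\mathcal N_\tau$ can express an arbitrary circuit applied to the outputs of $\tau/2$ monotone circuits.

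Our hypergraphs may have repeated edges. For a set $U$ of edges, $N(U)$ is the set of their vertices. For a set $Y$ of vertices, $\Gamma(Y)$ is the set of edges meeting $Y$. A *$p$-random* set includes each element independently with probability $p$.

**Definition 3** *A hypergraph is* $(a,m)$-sparse *if every set of at most $a$ vertices contains fewer than $m$ edges.*

We use two probability bounds. First, a sum of independent indicators with mean $\lambda$ is at least $m$ with probability at most $\lambda^m$. The second is Janson's inequality (Janson, Łuczak, and Ruciński 2000, Theorem 2.14). A $p$-random set contains no member of a family $\mathcal G$ with probability at most $\exp(-\lambda^2/(2\bar\Delta))$, where
$$\lambda=\sum_{T\in\mathcal G}p^{|T|},\qquad \bar\Delta=\sum_{T,T'\in\mathcal G:\ T\cap T'\ne\emptyset}p^{|T\cup T'|}.$$

## Reference classes from hypergraphs

The attributes will be the edges of a hypergraph. An example with loss 1 activates a few random vertices and turns on their edges. An example with loss 0 also turns on a few independently chosen edges. Many edges packed into few vertices then give a good disjunction. We show that when there is no such set of edges, no circuit in our classes is good.

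Write $D_i(h)=\Pr[h(x)=1\mid w=i]$. Put $(\tau_1,\tau_2)=(\tau,1)$ when the class is $\mathcal N_\tau$, and $(\tau_1,\tau_2)=(1,\tau)$ when it is $\mathcal W_\tau$.

**Theorem 4** *Fix one of the two classes, and integers $L\ge\max\{6,k\}$, $a\ge192L^4$, and $m$ with $48L^3\le m\le2^L/k$. Given a hypergraph $H=(V,E)$, we can efficiently sample a distribution on $\{0,1\}^{k|E|}\times\{0,1\}$ in which $w$ is uniform, the all-ones point has positive probability, and the following hold.*

1. *If some $s$ vertices contain $r\ge10^4kL\tau_2m$ edges, then a monotone $k$-DNF $h^*$ with $r^k$ terms has*
$$D_0(h^*)\ge1-ke^{-L},\qquad D_1(h^*)\le\zeta:=\left(4\cdot10^4\,\tau_1L^4s/a\right)^k .$$
2. *If $H$ is $(a,m)$-sparse, then every circuit $h$ in the class with at most $2^{L-1}$ gates has $D_0(h)-D_1(h)\le1/20$.*

### Monotone circuits

For Lemmas 5–8, fix an $(a,m)$-sparse hypergraph $(V,E)$ with $L\ge6$, $a\ge192L^4$, and $48L^3\le m\le2^L$. Let $X\subseteq E$ be $p$-random and $Y\subseteq V$ be $\kappa$-random, where
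$$p=\frac1{100m},\qquad \kappa=\frac{192L^4}{a}.$$

**Lemma 5** *There is a set $U_0$ of fewer than $m$ edges such that every $U\subseteq E\setminus U_0$ satisfies $|N(U)|\ge\frac a{2m}\min\{|U|,m\}$.*

**Proof:** Repeatedly delete a set of at most $m$ edges that violates the inequality. Suppose the number of deleted edges reaches $m$. At the first such moment it is below $2m$, so those edges span fewer than $a$ vertices. This contradicts sparsity. Hence the process stops earlier, and we let $U_0$ be the deleted edges. For $|U|>m$, apply the inequality to a subset of size $m$. ∎

The next lemma says that $\Gamma(Y)$ contains a member of every well-spread family, despite the correlations among its edges.

**Lemma 6** *Let $1\le j\le2L$, and let $\mathcal G$ be a family of more than $m^j$ subsets of $E\setminus U_0$, each of size $j$. Suppose every nonempty set $Z$ is contained in at most $m^{j-|Z|}$ members. Then $\Gamma(Y)$ contains no member of $\mathcal G$ with probability at most $2^{-3L^2}$.*

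Its proof is in the appendix.

**Lemma 7** *Every monotone circuit $F$ with at most $2^L$ gates satisfies*
$$\Pr[F(X)=1]\le\Pr[F(\Gamma(Y))=1]+3/100 .$$

**Proof:** Obtain $F'\le F$ by setting the variables in $U_0$ to zero. Then $F'(X)=F(X)$ except with probability at most $mp=1/100$.

We assign each gate of $F'$ a monotone DNF, its *approximator*. It has no terms of size above $L$, and at most $m^j$ terms of each size $j$. Variables and constants approximate themselves.

At a gate, first take the OR or AND of the two incoming approximators. Each has at most $2m^L$ terms, so the result has at most $4m^{2L}$ terms, all of size at most $2L$.

While some size $j$ has more than $m^j$ terms, choose an inclusion-maximal set $K$ that is contained in more than $m^{j-|K|}$ terms of size $j$. The empty set qualifies, and necessarily $|K|<j$. Replace those terms by the single term $K$. This lowers the number of terms, so there are at most $4m^{2L}$ replacements. When none is possible, discard all terms of size above $L$.

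*Errors on $\Gamma(Y)$.* Only a replacement can turn a rejection into an acceptance. By maximality of $K$, the sets $T\setminus K$ obtained from the replaced terms satisfy the hypotheses of Lemma 6. If the replacement changes the value on $\Gamma(Y)$, then $\Gamma(Y)$ contains none of these sets. The total probability of such errors over all gates is at most
$$2^L\cdot4m^{2L}\cdot2^{-3L^2}\le2^{-L}.$$
In their absence, induction through the circuit shows that the output approximator is at most $F'$ on $\Gamma(Y)$.

*Errors on $X$.* Only discarding can turn an acceptance into a rejection. The probability that $X$ contains a discarded term is at most $2^L\sum_{j>L}(mp)^j\le1/200$. In the absence of this event, the output approximator is at least $F'$ on $X$.

If the output approximator has the empty term, then $\Pr[F(\Gamma(Y))=1]\ge1-2^{-L}\ge97/100$. Otherwise it accepts $X$ with probability at most $\sum_{j\ge1}(mp)^j=1/99$, and
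$$\Pr[F(X)=1]\le\tfrac1{99}+\tfrac1{200}+\tfrac1{100}\le\tfrac3{100}.$$
Either case gives the claim. ∎

### Circuits with negations

A single NOT gate could distinguish $X$ from $\Gamma(Y)$ by rejecting heavy inputs. We prevent this by placing both kinds of example on a common background of random size. Let $Y_1,\dots,Y_J$ be independent copies of $Y$, and put $B_j=\Gamma(Y_1\cup\dots\cup Y_j)$ for $0\le j\le J$.

**Lemma 8** *Let $h$ have at most $2^{L-1}$ gates, of which $b$ are NOT gates. For $j$ uniform in $\{0,\dots,J-1\}$,*
$$\Pr[h(B_j\cup X)\ne h(B_j)]\le\frac3{100}+\frac{2^{b+1}}J .$$

**Proof:** Let $u(z)\in\{0,1\}^{b+1}$ list the values entering the NOT gates on input $z$, in topological order, followed by $h(z)$. Suppose $z\subseteq z'$ and $u(z)\ne u(z')$. At the first differing position, all earlier NOT gates agree. Both bits therefore come from the same monotone function, and the change is from 0 to 1. So $u$ is lexicographically nondecreasing, and it changes fewer than $2^{b+1}$ times along $B_0\subseteq\dots\subseteq B_J$.

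For a fixed set $B$, let $F_B(z)$ indicate that $u(B\cup z)\ne u(B)$. We can compute it as follows. Freeze each NOT gate at its value on $B$, feed in $B\cup z$, and take the OR of the listed wires that were 0 on $B$. If $u$ is unchanged, the frozen circuit agrees with the original and this OR is 0. Otherwise the first changed wire is computed correctly and the OR is 1. Thus $F_B$ has a monotone circuit with at most $2^L$ gates.

Condition on $B_j$ and apply Lemma 7 to $F_{B_j}$. Since $B_{j+1}=B_j\cup\Gamma(Y_{j+1})$,
$$\Pr[u(B_j\cup X)\ne u(B_j)]\le\Pr[u(B_{j+1})\ne u(B_j)]+3/100 .$$
Averaging over $j$ completes the proof. ∎

**Proof of Theorem 4:** Work with the disjoint union of $k$ copies of $H$. It is $(a,km)$-sparse whenever $H$ is $(a,m)$-sparse. Accordingly set
$$p=\frac1{100km},\qquad\kappa=\frac{192L^4}a,\qquad J=200\tau_1,\qquad\theta=\frac1{100\tau_2}.$$
Draw $j$, $B_j$, and $X$ as above. Independently draw a $\theta$-random set of edges $I$ and a uniform bit $w$. Output $(x,w)$, where $x=I\cap z$ and
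$$z=\begin{cases}B_j&\text{if }w=1,\\ B_j\cup X&\text{if }w=0.\end{cases}$$

For part 1, let $h^*$ require at least one of the $r$ given edges in each copy. When $w=0$, a given copy fails with probability at most $e^{-r\theta p}\le e^{-L}$. When $w=1$, acceptance requires $Y_1\cup\dots\cup Y_j$ to meet the $s$ given vertices in every copy. Given $j$, these $k$ events are independent, and each has probability at most $J\kappa s$. Hence $D_1(h^*)\le\zeta$.

For part 2 with $h\in\mathcal N_\tau$, fix $I$ and apply Lemma 8 to $z\mapsto h(I\cap z)$. This bounds $D_0(h)-D_1(h)$ by $4/100$.

For $h\in\mathcal W_\tau$, let $\bar I$ be the complement of $I$ and put $g_I(z)=C(I\cap z,\bar I)$. This is a monotone circuit. It satisfies $g_I(z)\le h(x)$, because $x$ vanishes on $\bar I$.

Conversely, for each accepted $x$ fix a set $Z(x)$ as in Definition 2. If $Z(x)\cap I=\emptyset$, then $g_I(z)=1$. Condition on $z$ and $I\cap z$, which determine $x$. Elements of $Z(x)$ inside $z$ are not in $I$, and each element outside $z$ is in $I$ with probability $\theta$. So $g_I(z)\ne h(x)$ with probability at most $\tau\theta=1/100$. Applying Lemma 8 to each $g_I$, with $b=0$, gives
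$$D_0(h)\le\Pr[g_I(B_j\cup X)=1]+\tfrac1{100}\le\Pr[g_I(B_j)=1]+\tfrac5{100}\le D_1(h)+\tfrac1{20}.\qquad∎$$

**Corollary 9** *In Theorem 4, let $n\ge k|E|$, $L=\lceil\log_2^2n\rceil$, and $a,\tau\le\mathrm{poly}(n)$. A $\tau$-limited algorithm with ratio $\alpha\le1/(8\zeta)$ against $r^k$-term formulas distinguishes the hypergraphs of part 1 from those of part 2, in time $\mathrm{poly}(n)$ and with probability at least $4/5$.*

**Proof:** Pad to $n$ attributes with zeros. Let $x^*$ be 1 on the original attributes, and set $\mu=1/4$ and $\epsilon_0=2\zeta$. In case 1, $D_0(h^*)\ge1/2$, so $h^*$ meets the promise of Definition 1. A successful output $h$ has $D_0(h)+D_1(h)\ge1/4$ and conditional loss at most $1/4$. Hence $D_0(h)-D_1(h)\ge1/8$.

In case 2, any output produced within the time bound has at most $2^{L-1}$ gates once $n$ is large. Its difference is therefore at most $1/20$. We run the algorithm for its time bound and estimate the difference to within $1/40$ from fresh samples. If there is no output, we answer "case 2." ∎

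## Reference classes for small formulas

We assume that no algorithm running in time $v^{O(\log\log v)}$ distinguishes, with constant advantage, the random graph $G(v,1/2)$ from the same graph with a planted clique of size $v^{1/3}$. The known algorithms take time $v^{\Theta(\log v)}$. Our sampling step is a randomized graph product, as used by Manurangsi, Rubinstein, and Schramm (2021).

**Theorem 10** *Under this assumption, for all $\epsilon>0$, $k\ge1$, and $1\le\tau\le r^{1-\epsilon}$, no $\tau$-limited algorithm achieves ratio $r^{1-\epsilon}/\tau$ against $r$-term $k$-DNFs. This holds even for $r\le(\log n)^{O(1)}$.*

**Proof:** It suffices to treat $k=1$. Given a graph on $v$ vertices, set
$$Q=\lceil\ln v\rceil,\quad A=\lceil20/\epsilon\rceil,\quad r=Q^A,\quad s=Q^3,\quad d=\lceil4A^2\ln Q\rceil,\quad n=\lceil4r(v/s)^d\rceil .$$
Sample $n$ independent uniform $d$-tuples of vertices. The edges of $H$ are those tuples whose entries are distinct and form a clique. Here $n=v^{O(\log\log v)}$, and $L=\lceil\log_2^2n\rceil\le Q^3$ for large $v$. Put
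$$m=\left\lfloor\frac r{10^4L\tau_2}\right\rfloor,\qquad a=\left\lfloor\frac m{2Q}\right\rfloor .$$
Since $r/\tau\ge Q^{20}$, the numerical conditions of Theorem 4 hold. Also $\zeta=O(\tau L^5Qs/r)=O(\tau Q^{19}/r)$, so $r^{1-\epsilon}/\tau\le1/(8\zeta)$ for large $v$. By Corollary 9, it remains to check the two cases.

*Planted case.* Fix $s$ vertices of the clique. A tuple has distinct entries among them with probability at least $\frac12(s/v)^d$. The expected number of such tuples is at least $2r$, so a Chernoff bound gives at least $r$ with high probability.

*Random case.* Let $t=200Q$. We claim that with high probability, for every vertex set $W$ with $|W|\ge20t$, fewer than $t$ vertices have at least $\frac23|W|$ neighbors in $W$.

Indeed, a set $P$ of $t$ such vertices sends at least $0.6t|W'|$ edges to $W'=W\setminus P$. For fixed disjoint $P$ and $W'$, Hoeffding's inequality bounds the probability of this by $e^{-0.02t|W'|}\le v^{-4|W'|}$. For each size $|W'|\ge19t$ there are at most $v^{2|W'|}$ pairs. A union bound proves the claim.

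Fix a graph with this property and a set $S$ of $a$ vertices. Build an ordered $d$-clique in $S$ one vertex at a time, keeping the set $W\subseteq S$ of common neighbors of the vertices chosen so far. Call a step *shrinking* if $|W|\ge20t$ and the chosen vertex has fewer than $\frac23|W|$ neighbors in $W$. There are at most $3\ln a$ shrinking steps, each with at most $a$ choices. Every other step has at most $20t$ choices. Summing over the $2^d$ patterns of steps, $S$ contains at most
$$2^d\,a^{3\ln a}(20t)^d=e^{3\ln^2a}(8000Q)^d$$
ordered cliques. For large $v$, the expected number of edges of $H$ inside $S$ is therefore at most
$$5r\,e^{3A^2\ln^2Q}\,(8000Q/s)^d\le5r\,e^{3A^2\ln^2Q}\,Q^{-d}\le1/e .$$
So $H$ fails to be $(a,m)$-sparse with probability at most $v^ae^{-m}=o(1)$. ∎

## Large k-DNF reference classes

We now use all $k$ copies in Theorem 4. The Hypergraph Dense versus Random conjecture (Chlamtáč, Dinitz, and Makarychev 2017, Conjecture 1.5) has the following special case. For every $d\ge3$ and $0<\eta<1$, no polynomial-time algorithm distinguishes between two kinds of $d$-uniform hypergraph on $v$ vertices:

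- a random hypergraph with edge probability $v^{2-d}$;
- an arbitrary hypergraph in which some $s=\lfloor\sqrt v\rfloor$ vertices induce average degree at least $s^{1-\eta}$.

**Theorem 11** *Under this conjecture, for all $k\ge1$, $0<\epsilon<1/4$, and $1\le\tau\le n^{1/4-\epsilon}$, no $\tau$-limited algorithm achieves ratio $(n^{1/4-\epsilon}/\tau)^k$.*

**Proof:** Take $\eta=\epsilon$, $d=\lceil4/\epsilon\rceil$, and $n=kv^2$. A random instance has at most $v^2$ edges with high probability, so we declare larger instances dense. Put $a=m=\lfloor v^{1-\epsilon}/\tau_2\rfloor$. This is $\Omega(\sqrt v)$ and at most $v$, so the numerical conditions of Theorem 4 hold.

In the dense case, $s$ vertices contain at least $s^{2-\epsilon}/d=\Omega(v^{1-\epsilon/2})$ edges. This exceeds $10^4kL\tau_2m$ for large $v$.

In the random case, a fixed set of $a$ vertices contains at most $a^dv^{2-d}\le v^{-2}$ edges in expectation. So $(a,a)$-sparsity fails with probability at most $v^av^{-2a}=o(1)$.

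Finally, $\zeta^{1/k}=O(\tau L^4v^{-1/2+\epsilon})=O(\tau L^4n^{-1/4+\epsilon/2})$. Corollary 9 applies. ∎

### Worst-case assumptions

We use two theorems of Manurangsi (2017). Given a $v$-vertex graph and an integer $s$, consider distinguishing a graph with an $s$-clique from one in which every $s$ vertices induce at most $\binom s2/\Delta$ edges. Under the Exponential Time Hypothesis (ETH), this is impossible in polynomial time for $\Delta=v^{1/(\log\log v)^{c_0}}$, where $c_0$ is an absolute constant. Under Gap-ETH, it is impossible for every $\Delta=v^{o(1)}$.

**Theorem 12** *Under ETH, there is a constant $c$ such that, for every $k$ and $\tau=\lfloor n^{1/(\log\log n)^c}\rfloor$, no $\tau$-limited algorithm achieves ratio $\tau^k$. Under Gap-ETH, no $n^{o(1)}$-limited algorithm achieves ratio $n^{o(1)}$, even for $k=1$.*

**Proof:** Let $H$ be the graph and $n=kv^2$, and suppose $\Delta\ge(\tau L)^{100}$. Put $r=\binom s2$. We may assume $r\ge\Delta$, since otherwise a negative instance has no edges. Set
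$$a=\lceil s\Delta^{1/4}\rceil,\qquad m=\left\lfloor\frac r{10^4kL\tau_2}\right\rfloor .$$
The numerical conditions of Theorem 4 hold for large $v$, and a clique gives its first case.

In a negative instance, averaging over $s$-subsets shows that any set of at most $a$ vertices induces at most $a^2/(2\Delta)\le8r\Delta^{-1/2}<m$ edges. This gives the second case.

Moreover $\zeta^{1/k}\le4\cdot10^4\tau L^4\Delta^{-1/4}$, so $1/(8\zeta)\ge\Delta^{k/5}$ for large $v$. Corollary 9 thus excludes ratio $\Delta^{k/5}$. For ETH, take $c=c_0+1$, so that $\tau L=\Delta^{o(1)}$. For Gap-ETH and a proposed ratio $\alpha=n^{o(1)}$, take $\Delta=(\alpha\tau L)^{100}$. ∎

## Discussion

The bounds transfer to reference class $\ell_p$ regression. Make all real features zero and use $w$ as the response. Every linear predictor then has loss $\mathbb E[w\mid h(x)=1]^{1/p}$, so the $p$-th root of each ratio above is unattainable.

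They also transfer to ordinary agnostic learning, with label $1-w$. In Theorem 4, the formula $h^*$ has error at most $(\zeta+ke^{-L})/2$. In the sparse case, every permitted circuit has error at least $0.475$. So under the conjecture of Theorem 11, no efficient learner can find a monotone circuit with error $0.47$, even when a monotone disjunction has error $n^{-1/4+\epsilon}$.

For algorithm design, Theorem 11 says that additional width, depth, or data will not by themselves reach an exponent below $k/4$. The hypothesis must use $\Omega(\log n)$ NOT gates. When written over literals, it must also rely on $n^{\Omega(1)}$ absent attributes to justify some acceptance.

## Directions for future work

A polynomial lower bound for unrestricted circuits appears to need different distributions. When $\theta=1$, the test "some edge of $x$ has no vertex whose edges all lie in $x$" never accepts an example with loss 1. We expect a statistical version of this test to succeed for smaller $\theta$ as well.

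The optimal exponent for large formulas also remains open. Our lower bound gives $k/4$, while the red-blue covering algorithm cited above corresponds to $k/3$.

## Appendix: proof of Lemma 6

Let $\ell=24L^3$ and $\rho=\ell/m\le1/2$. List each $T\in\mathcal G$ in a fixed order as $e_1(T),\dots,e_j(T)$. Say that edge sets $X_1,\dots,X_j$ *succeed* if some $T\in\mathcal G$ has $e_i(T)\in X_i$ for all $i$.

First let the $X_i$ be independent and $\rho$-random. Apply Janson's inequality on $E\times[j]$ to the sets $\{(e_i(T),i):i\le j\}$. We have $\lambda=|\mathcal G|\rho^j>\ell^j$. At most $m^{j-i}$ members contain any specified $i$ edges, so
$$\bar\Delta\le\lambda\sum_{i=1}^j\binom ji(m\rho)^{j-i}=\lambda\ell^j\left((1+1/\ell)^j-1\right)\le\lambda\ell^j\cdot\frac{2j}\ell .$$
The failure probability is therefore at most $e^{-\ell/(4j)}\le e^{-3L^2}$.

Now replace the $X_i$, one at a time, by $\Gamma(Y_i')$, where the $Y'_i$ are independent $(4\ell/a)$-random vertex sets. With the other $j-1$ sets fixed, success means exactly that the $i$-th set meets a certain set $U\subseteq E\setminus U_0$. By Lemma 5,
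$$\Pr[\Gamma(Y_i')\cap U=\emptyset]\le e^{-4\ell|N(U)|/a}\le e^{-2\rho\min\{|U|,m\}}\le(1-\rho)^{|U|}+e^{-2\ell},$$
using $e^{-2\rho}\le1-\rho$. The first term on the right is the probability that $X_i$ misses $U$. Each replacement thus raises the failure probability by at most $e^{-2\ell}$. After all replacements it is at most
$$e^{-3L^2}+2Le^{-2\ell}\le2^{-3L^2}.$$

Success implies that $\Gamma(Y_1'\cup\dots\cup Y_j')$ contains a member of $\mathcal G$. This union includes each vertex independently with probability at most $8L\ell/a=\kappa$, so it can be coupled to lie inside $Y$. ∎

## References

Amano, K., and Maruoka, A. 2005. A superpolynomial lower bound for a circuit computing the clique function with at most (1/6) log log n negation gates. *SIAM J. Comput.* 35(1).

Beimel, A., and Weinreb, E. 2006. Monotone circuits for monotone weighted threshold functions. *Information Processing Letters* 97(1).

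Cavalar, B. P.; Kumar, M.; and Rossman, B. 2022. Monotone circuit lower bounds from robust sunflowers. *Algorithmica* 84.

Chlamtáč, E.; Dinitz, M.; and Makarychev, Y. 2017. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In *Proc. SODA*. arXiv:1611.07866.

Chlamtáč, E.; Makarychev, Y.; and Vakilian, A. 2023. Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213.

Daniely, A., and Shalev-Shwartz, S. 2016. Complexity theoretic limitations on learning DNF's. In *Proc. COLT*.

Feldman, V.; Guruswami, V.; Raghavendra, P.; and Wu, Y. 2012. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.* 41(6).

Fischer, M. J. 1975. The complexity of negation-limited networks: A brief survey. In *Automata Theory and Formal Languages*, LNCS 33.

Ghoshal, S., and Saket, R. 2021. Hardness of learning DNFs using halfspaces. In *Proc. STOC*.

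Hainline, J.; Juba, B.; Le, H. S.; and Woodruff, D. P. 2019. Conditional sparse $\ell_p$-norm regression with optimal probability. In *Proc. AISTATS*.

Janson, S.; Łuczak, T.; and Ruciński, A. 2000. *Random Graphs*. Wiley.

Juba, B., and Li, H. 2020. More accurate learning of k-DNF reference classes. In *Proc. AAAI*.

Jukna, S., and Lingas, A. 2019. Lower bounds for DeMorgan circuits of bounded negation width. In *Proc. STACS*.

Manurangsi, P. 2017. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In *Proc. STOC*.

Manurangsi, P.; Rubinstein, A.; and Schramm, T. 2021. The strongish planted clique hypothesis and its consequences. In *Proc. ITCS*.

Markov, A. A. 1958. On the inversion complexity of a system of functions. *J. ACM* 5(4).

Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281(4).

Rossman, B. 2014. The monotone complexity of k-clique on random graphs. *SIAM J. Comput.* 43(1).

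Sheshadri, K. 2026. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611.
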